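\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sd}{sd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Ent}{\mathsf{H}}

\title{Worst-Case Optimal Branching over All Input Partitions, up to a Constant Factor, for Neural Network Robustness Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

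\begin{document}
\maketitle

\begin{abstract}
Branch-and-bound certifiers for ReLU networks divide the input set and solve a linear program (LP) or a semidefinite program (SDP) on each part. Anderson, Ma, Li, and Sojoudi derived branching rules for one hidden layer that minimize an upper bound on the relaxation error over single splits along a neuron or a coordinate. We determine the smallest worst-case error over \emph{all} partitions of a box, up to a universal constant, for every weight matrix and every number $p$ of parts. The worst case is taken over the biases and the neurons of negative cost. The answer is the value $E_p$ of a convex program in the singular values of a rescaled weight matrix. An explicit partition, generated in polynomial time per part, has error at most $3E_p$ for the SDP and at most $6E_p$ for the LP with one added inequality. Conversely, every $p$-part partition has worst-case error at least $E_p/10$, for both relaxations and for many stronger ones. Choosing the partition after seeing the entire network saves at most a factor $O(\log\log p)$ in the exponent of the number of parts, in the worst case and up to a constant in the error. The earlier rules can miss the optimum by unbounded factors. Finally, the SDP guarantee extends to a class of multi-layer networks, with constants independent of the depth.
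\end{abstract}

\section{Introduction}

To certify the robustness of a neural network is to prove that no input in an uncertainty set produces an unsafe output. Exact certification is intractable in general \cite{katz}, so the network is usually replaced by a convex relaxation, such as the triangle LP \cite{ehlers,wong} or the SDP of Raghunathan et al.\ \cite{raghunathan}. When the relaxation is too loose, one divides the input set and relaxes each part separately. Since every part costs one convex program, the basic design question is: \emph{how small can the relaxation error be made with $p$ parts, and which partition achieves it?}

\subsection{Branching Rules and Their Guarantees}

Practical branching rules estimate the benefit of each candidate split. Examples are BaBSR \cite{bunel}, filtered smart branching \cite{depalma}, and the recent lookahead and counterexample-guided rules \cite{davis,li}. Their merit is established experimentally.

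Anderson, Ma, Li, and Sojoudi \cite{anderson} proposed to choose the split by worst-case analysis. For one hidden layer, they bound the LP and SDP errors. Their two main theorems then identify the neuron (for the LP) and the coordinate (for the SDP) whose split is best for the respective bound. These theorems concern one split from a restricted family, and they come with no lower bound on the error. The bounds also need not decrease. If every neuron changes sign on the input set and its preactivation bounds are tight, the LP bound is the same before and after the split. The SDP bound that they optimize is unchanged on one of the two parts. The authors leave open the design of general-form partitions for the SDP. Ma and Sojoudi \cite{ma}, building on \cite{saxena}, use disjunctive cuts in general directions and obtain monotone improvement and asymptotic exactness, but no rate. We know of no earlier rule that is provably within a dimension-independent factor of the best partition.

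Several ingredients of our approach are classical. Eigenvectors have long been used for gridding and branching in nonconvex optimization \cite{vavasis,arora,nohra,bertsimas}. The expression $\max_n(s_1\cdots s_n/p)^{1/n}$ describes Euclidean coverings of an ellipsoid with semiaxes $s_j$ \cite{gordon}. Our problem instead leads to $\ell_1$ coverings of a linear image of the cube. For one ball, the passage between these two settings is Grothendieck's factorization theorem (see \cite{pisier}). Our main technical step extends it to any number of balls. Related comparisons of volume, entropy, and approximation numbers are studied in Banach space theory \cite{pajor}. Our proof combines a rescaling in the spirit of Lewis \cite{lewis}, Gaussian linearization as in Rietz's proof of Grothendieck's inequality \cite{rietz}, the geometric Brascamp--Lieb inequality and the determinant estimate behind it \cite{ball,barthe,carlen}, and Shannon's lower bound from rate-distortion theory \cite{cover}.

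\subsection{Contributions}

Let $A$ be the matrix of cost-weighted weights of the neurons with positive cost. We associate with it an efficiently computable number $E_p(A)$.
\begin{enumerate}
\item We construct a partition with at most $p$ parts whose SDP error is at most $3E_p(A)$, for all biases and all neurons of negative cost. With one explicit cut per part, the LP error is at most $6E_p(A)$ (Theorem~\ref{thm:upper}).
\item We prove that every partition with at most $p$ parts, of any shape, has worst-case error at least $E_p(A)/10$ (Theorem~\ref{thm:main}). Our scheme is therefore worst-case optimal within a factor of $30$ for the SDP and $60$ for the LP with the cut. This answers the worst-case version of the question of \cite{anderson} on general-form partitions, up to a constant.
\item We show that, in the worst case, $p^{O(\log\log p)}$ of our parts match up to a constant any $p$ parts chosen with knowledge of the entire network (Theorem~\ref{thm:adaptive}). We also show that a guarantee relative to the given biases is NP-hard to achieve.
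\item We extend the SDP result to multi-layer networks with a given first layer and given path sensitivities. We also show that coordinate-wise branching, and any branching of the LP without cuts, can be worse than our scheme by unbounded factors.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:problem} defines the relaxations and the worst-case error. Section~\ref{sec:upper} constructs the partition and bounds its error. Section~\ref{sec:lower} proves its optimality and gives the extensions. Section~\ref{sec:implement} describes the algorithm, and Section~\ref{sec:conclusions} concludes. Three supporting proofs appear in the appendices.

\subsection{Notations}

We write $D_\alpha=\diag(\alpha)$, $e_j$ for a standard basis vector, and $U_j$ for the $j$th column of a matrix $U$. For a real random variable $T$, let $\|T\|_{L_2}=(\Ex T^2)^{1/2}$ and $\sd(T)=\min_{t\in\R}\|T-t\|_{L_2}$. Differential entropy is denoted by $\Ent$. Logarithms are natural unless a base is shown. The parts of a partition are Borel sets.

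\section{Problem Statement}\label{sec:problem}

\subsection{Description of the Network and Uncertainty}

The input uncertainty set is a box, such as an $\ell_\infty$ ball. After absorbing its center into the biases and its radii into the weights, we may take $\cX=[-1,1]^d$. Except in Section~\ref{sec:deep}, the network has one hidden layer, and the task is to bound
\[
\phi^*=\max_{x\in\cX}g(x),\qquad g(x)=c^\top z,\quad z=\relu(\hat z),\quad \hat z=Wx+b.
\]
We use $g$ also to denote the network itself. Let $z_+$ and $z_-$ collect the activations with $c_k>0$ and $c_k<0$, and discard those with $c_k=0$. Correspondingly $g=g_+-g_-$, where $g_+$ and $g_-$ are convex.

\begin{definition}[Network class]
Let $A\in\R^{m\times d}$ have rows $a_1^\top,\dots,a_m^\top$. A network belongs to $\cF(A)$ if its neurons of positive cost can be sorted into $m$ groups, where the neurons of group $i$ have weight vector $a_i$ and total cost at most $1$. The biases and the neurons of negative cost are arbitrary.
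\end{definition}

Rescaling a neuron changes neither $g$ nor the relaxations below. Hence a given network belongs to $\cF(A)$, with one neuron per group, when the rows of $A$ are the vectors $c_kw_k^\top$ with $c_k>0$. Here $w_k^\top$ is the $k$th row of $W$. Moving the nominal input changes only the biases, and so preserves $A$. Larger groups are needed only in Sections~\ref{sec:adaptive} and~\ref{sec:deep}. Zero rows and columns of $A$ can be ignored in all that follows, so we assume that there are none.

\subsection{LP and SDP Relaxations of the Network Constraints}

Consider a part $\cK\subseteq\cX$ with valid preactivation bounds $l_k\le 0\le u_k$, where $l_k<u_k$. The LP relaxation maximizes $c^\top z$ over $x$ in the closed convex hull of $\cK$, subject to $\hat z=Wx+b$ and
\begin{equation}\label{eq:lp}
z_k\ge0,\qquad z_k\ge\hat z_k,\qquad z_k\le \frac{u_k(\hat z_k-l_k)}{u_k-l_k}.
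\end{equation}

The variable of the SDP relaxation is a positive semidefinite matrix whose first diagonal entry is $1$. These are exactly the second-moment matrices of random vectors $(1,X,Z)$, and we use that description. With $\hat Z=WX+b$, the SDP maximizes $c^\top\Ex Z$ subject to
\begin{equation}\label{eq:sdp}
\Ex Z_k\ge0,\qquad \Ex Z_k\ge\Ex\hat Z_k,\qquad \Ex[Z_k(Z_k-\hat Z_k)]=0,
\end{equation}
and to $\Ex(v^\top X-t)^2\le h^2$ for each slab $|v^\top x-t|\le h$ in the description of $\cK$. For boxes, this is the SDP of \cite{raghunathan,anderson}. Note that $X$ need not take values in $\cK$.

\subsection{The Worst-Case Relaxation Error}

If a relaxation has value $\hat\phi(\cK)$ on the part $\cK$, its error on a partition $\cP$ of $\cX$ is
\[
\Delta(g,\cP)=\max_{\cK\in\cP}\hat\phi(\cK)-\phi^*.
\]
A subscript indicates the relaxation. We seek a partition with at most $p$ parts that minimizes $\sup_{g\in\cF(A)}\Delta(g,\cP)$.

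Our lower bounds hold for a family of relaxations. Define
\[
\hat\phi_{\rm DC}(\cK)=\sup\{\Ex g_+(X)-g_-(\Ex X): X\in\cK\text{ almost surely}\}.
\]
This is the difference-of-convex bound \cite{horst}, in which $g_+$ is replaced by its exact concave envelope. We call a relaxation \emph{sign-separated} if its value is always at least $\hat\phi_{\rm DC}(\cK)$.

\begin{proposition}[Sign-separated relaxations]\label{prop:dc}
The LP, the SDP, and their intersection are sign-separated. They remain so after adding any linear or lifted quadratic inequalities in $(x,z_+)$ that are valid on $\cK$, and any linear inequalities in $(x,z_-)$ that are valid on $\conv\cK$.
\end{proposition}

\begin{proof}
Let $X\in\cK$ almost surely, so that $\bar x=\Ex X\in\conv\cK$. Put $Z_k=\relu(\hat Z_k)$ if $c_k>0$, and let $Z_k$ be the constant $\relu(\Ex\hat Z_k)$ if $c_k<0$. Both choices satisfy \eqref{eq:sdp}, since $\relu(t)(\relu(t)-t)=0$. Inequalities of the first kind hold almost surely, hence in expectation. Those of the second kind hold because $Z_-$ is the true activation at $\bar x$. Each inequality in \eqref{eq:lp} is of one of these kinds. The objective value is $\Ex g_+(X)-g_-(\bar x)$.
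\end{proof}

The family includes the tightened single-neuron relaxation of \cite{tjandra}. It does not include cuts that couple neurons of opposite cost signs, which multi-neuron methods \cite{singh} may generate.

\section{Partitioned LP and SDP Relaxations}\label{sec:upper}

\subsection{Proposed Partition}

The error on a part will be controlled by the variation of $Ax$ in the $\ell_1$ norm. To make this a Euclidean problem, choose probability vectors $\alpha\in\R^m$ and $\beta\in\R^d$ with positive entries. Then
\begin{equation}\label{eq:cs}
\|D_\beta^{1/2}x\|_2\le1\quad(x\in\cX),\qquad \|y\|_1\le\|D_\alpha^{-1/2}y\|_2\quad(y\in\R^m).
\end{equation}
Let $r$ be the rank of $A$, and take a thin singular value decomposition
\begin{equation}\label{eq:svd}
B=D_\alpha^{-1/2}AD_\beta^{-1/2}=USV^\top,\qquad S=\diag(s_1,\dots,s_r),\quad s_1\ge\dots\ge s_r>0.
\end{equation}

\begin{definition}[Spectral error]
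For real $p\ge1$, let
\[
E_p(A;\alpha,\beta)=\max_{1\le n\le r}\Big(\frac{s_1\cdots s_n}{p}\Big)^{1/n},\qquad
E_p=E_p(A)=\inf_{\alpha,\beta}E_p(A;\alpha,\beta).
\]
\end{definition}

From $s_1\ge\max_{i,k}|A_{ik}|$ and the definition, we have
\begin{equation}\label{eq:mono}
0<(p/q)E_p\le E_q\le E_p\qquad(q\ge p\ge1).
\end{equation}

Fix an integer $p\ge1$ and weights such that $\epsilon:=E_p(A;\alpha,\beta)\le1.05E_p$. Section~\ref{sec:implement} shows how to compute them. Let $n$ be the number of singular values exceeding $4\epsilon$, and put
\[
\xi_j(x)=V_j^\top D_\beta^{1/2}x\quad(j\le r),\qquad
h_j=\frac{4\epsilon}{s_j\sqrt n}\quad(j\le n),\qquad
R=4\sqrt2\,\epsilon\le6E_p.
\]
The \emph{spectral partition} $\cP_p^*$ consists of the nonempty sets
\begin{equation}\label{eq:parts}
\cX^{(\nu)}=\{x\in\cX:-h_j\le\xi_j(x)-2\nu_jh_j<h_j\text{ for all }j\le n\},\qquad\nu\in\mathbb Z^n.
\end{equation}
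If $n=0$, its only part is $\cX$. Since $\sum_j\xi_j(x)^2\le1$ on $\cX$, every nonempty part has its index in
\begin{equation}\label{eq:index}
\cJ=\Big\{\nu\in\mathbb Z^n:\sum_{j\le n}h_j^2\relu(2|\nu_j|-1)^2\le1\Big\}.
\end{equation}

\begin{lemma}[Number of parts]\label{lem:count}
It holds that $|\cJ|\le p$ and $n\le\log_4p$.
\end{lemma}

\begin{proof}
Assume that $n\ge1$. The definitions of $n$ and $\epsilon$ give $4^n\le\prod_{j\le n}(s_j/\epsilon)\le p$. Put $t_j=\sqrt n\,h_j=4\epsilon/s_j<1$. Applying $\mathbf 1\{\sigma\le1\}\le e^{n(1-\sigma)/2}$ to the sum in \eqref{eq:index} gives
\[
|\cJ|\le\prod_{j\le n}\sqrt e\,\Big(1+\sum_{k\in\mathbb Z}e^{-t_j^2(2k+1)^2/2}\Big).
\]
By Poisson summation and the alternating series bound,
\[
\sum_{k\in\mathbb Z}e^{-t^2(2k+1)^2/2}
=\frac{\sqrt{\pi/2}}{t}\sum_{k\in\mathbb Z}(-1)^ke^{-\pi^2k^2/(2t^2)}\le\frac{\sqrt{\pi/2}}{t}.
\]
The $j$th factor is therefore at most $\sqrt e\,(1+\sqrt{\pi/2})/t_j<4/t_j=s_j/\epsilon$, and the product is at most $p$.
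\end{proof}

We next show that the SDP constraints suffice to confine $Ax$ to a small ellipsoid. Its center is $y^{(\nu)}=D_\alpha^{1/2}\sum_{j\le n}2\nu_jh_js_jU_j$.

\begin{lemma}[Size of a part]\label{lem:size}
Suppose that a random vector $X$ satisfies $\Ex X_k^2\le1$ for all $k\le d$ and $\Ex(\xi_j(X)-2\nu_jh_j)^2\le h_j^2$ for all $j\le n$. Then
\[
\sum_{i=1}^m\frac{\Ex(a_i^\top X-y_i^{(\nu)})^2}{\alpha_i}\le R^2
\qquad\text{and}\qquad
\sum_{i=1}^m\|a_i^\top X-y_i^{(\nu)}\|_{L_2}\le R.
\]
In particular, these bounds hold for every deterministic point in the closure of $\cX^{(\nu)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:svd}, the first sum equals
\[
\sum_{j\le n}s_j^2\,\Ex(\xi_j(X)-2\nu_jh_j)^2+\sum_{j>n}s_j^2\,\Ex\xi_j(X)^2
\le16\epsilon^2+16\epsilon^2\sum_k\beta_k\Ex X_k^2\le R^2.
\]
The second bound follows by Cauchy--Schwarz, since $\sum_i\alpha_i=1$.
\end{proof}

\subsection{Worst-Case Relaxation Bounds}

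For the SDP, we need one fact about a single relaxed neuron.

\begin{lemma}[One neuron]\label{lem:neuron}
If real random variables $Z,\hat Z$ satisfy \eqref{eq:sdp}, then
\[
\Ex Z\le\relu(\Ex\hat Z)+\tfrac12\sd(\hat Z),\qquad
\|Z-\relu(t)\|_{L_2}\le\|\hat Z-t\|_{L_2}\quad(t\in\R).
\]
\end{lemma}

\begin{proof}
The variable $M=2Z-\hat Z$ satisfies $\Ex M^2=\Ex\hat Z^2$ and $\Ex M\ge|\Ex\hat Z|$. Expanding squares gives $\|M-|t|\|_{L_2}\le\|\hat Z-t\|_{L_2}$. Moreover,
\[
2(Z-\relu(t))=(M-|t|)+(\hat Z-t).
\]
Taking expectations at $t=\Ex\hat Z$ proves the first claim. The triangle inequality proves the second.
\end{proof}

For the LP, we add one inequality. For a neuron $k$ in group $i$, let $\hat z_k^{(\nu)}=y_i^{(\nu)}+b_k$. We write LP+ for the LP on $\cX^{(\nu)}$ together with the cut
\begin{equation}\label{eq:cut}
\sum_{k:c_k>0}c_k(2z_k-\hat z_k)\le\sum_{k:c_k>0}c_k|\hat z_k^{(\nu)}|+R.
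\end{equation}

\begin{theorem}[Worst-case relaxation bounds]\label{thm:upper}
The partition $\cP_p^*$ has at most $p$ parts. For every $g\in\cF(A)$, the cut \eqref{eq:cut} is valid on $\cX^{(\nu)}$, and
\[
\Delta_{\rm SDP}(g,\cP_p^*)\le3E_p(A),\qquad \Delta_{\rm LP+}(g,\cP_p^*)\le6E_p(A).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:count} bounds the number of parts. Let $(X,Z)$ be feasible for the SDP on a part. Then $\bar x=\Ex X\in\cX$. For neurons of negative cost, use $\Ex Z_k\ge\relu(\Ex\hat Z_k)$. For the others, use Lemma~\ref{lem:neuron}. Together with Lemma~\ref{lem:size}, this gives
\[
c^\top\Ex Z\le g(\bar x)+\frac12\sum_{i=1}^m\sd(a_i^\top X)\le\phi^*+\frac R2.
\]
Next, let $x$ lie in the closure of $\cX^{(\nu)}$. Lemma~\ref{lem:size} gives
\begin{equation}\label{eq:close}
\sum_{k:c_k>0}c_k|\hat z_k-\hat z_k^{(\nu)}|\le\|Ax-y^{(\nu)}\|_1\le R.
\end{equation}
Since $2\relu(t)-t=|t|$, the true activations satisfy \eqref{eq:cut}. If $(x,z)$ is feasible for LP+, then \eqref{eq:cut} and \eqref{eq:close} yield
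\[
\sum_{k:c_k>0}c_k(2z_k-\hat z_k)\le\sum_{k:c_k>0}c_k|\hat z_k|+2R.
\]
Equivalently, $\sum_{k:c_k>0}c_kz_k\le g_+(x)+R$. Since $z_k\ge\relu(\hat z_k)$ for the remaining neurons, $c^\top z\le g(x)+R\le\phi^*+R$. Finally, $R\le6E_p$.
\end{proof}

\section{Optimality of the Branching Scheme}\label{sec:lower}

\subsection{Lower Bound for Arbitrary Partitions}

We will construct a random input $X\in\cX$ such that $AX$ cannot be approximated well by $p$ points. The first step is to choose $\alpha$ and $\beta$ so that they agree with the way the leading singular vectors spread over the rows and columns. The weights in this subsection are chosen afresh and need not be those of Section~\ref{sec:upper}.

\begin{lemma}[Balanced weights]\label{lem:balance}
Let $q>1$ and $\epsilon=E_q(A)$. There exist positive probability vectors $\alpha,\beta$, a decomposition \eqref{eq:svd}, and $\theta\in[0,1]^r$ such that $\theta_j=1$ whenever $s_j>\epsilon$, the sum $\tau=\sum_j\theta_j$ is positive, and
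\begin{gather}
\sum_j\theta_jU_{ij}^2=\tau\alpha_i\quad(i\le m),\qquad
\sum_j\theta_jV_{kj}^2=\tau\beta_k\quad(k\le d),\label{eq:balance}\\
\sum_j\theta_j\log(s_j/\epsilon)\ge\log q.\label{eq:rate}
\end{gather}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:balance}.
\end{proof}

We use the following known facts about a random vector $Y\in\R^r$ with a density, finite entropy, and finite second moments. The first two are standard \cite{cover}. The third is the entropy form \cite{carlen} of the geometric Brascamp--Lieb inequality \cite{ball}.
\begin{enumerate}
\item[(E1)] If $J$ takes at most $p$ values, then $\Ent(Y)-\log p\le\Ent(Y\mid J)\le\Ent(Y)$.
\item[(E2)] If $r=1$, then $\Ent(Y)\le\log(2e\,\Ex|Y-t|)$ for all $t\in\R$.
\item[(E3)] If unit vectors $v_k$ and numbers $\gamma_k\ge0$ satisfy $\sum_k\gamma_kv_kv_k^\top=I_r$, then $\Ent(Y)\le\sum_k\gamma_k\Ent(v_k^\top Y)$.
\end{enumerate}

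\begin{lemma}[Quantization bound]\label{lem:quant}
For every integer $p\ge1$, there is a random vector $X\in\cX$ such that every Borel map $Q\colon\cX\to\R^m$ with at most $p$ values satisfies
\[
\Ex\|AX-Q(X)\|_1\ge0.22\,E_p(A).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:balance} with $q=1.001p$. Put $\Theta=\diag(\theta)$, and let $n$ now be the number of singular values exceeding $\epsilon=E_q$. By \eqref{eq:rate}, $n\ge1$.

\smallskip
\textbf{Step 1: The random input.}
Let $G$ be a standard Gaussian vector in $\R^r$, and set
\[
\Gamma=\tau^{-1/2}D_\beta^{-1/2}V\Theta^{1/2}G.
\]
By \eqref{eq:balance}, each $\Gamma_k$ is standard normal. Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function, and define $X_k=\psi(\Gamma_k)$. Each $X_k$ is uniform on $(-1,1)$.

Put $\eta=\sqrt{2/(\pi e)}$. Since $\psi'(t)=\sqrt{2/\pi}\,e^{-t^2/2}$ and $\Ex[\Gamma_kX_k]=\Ex\psi'(\Gamma_k)=1/\sqrt\pi$, we have
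\begin{equation}\label{eq:gauss}
\Ex\log\frac{\psi'(\Gamma_k)}{\eta}=0,\qquad
\Ex(X_k-\eta\Gamma_k)^2=\frac13-\frac{2\eta}{\sqrt\pi}+\eta^2=0.02146\ldots<0.147^2.
\end{equation}
Thus $\zeta=D_\beta^{1/2}(X-\eta\Gamma)$ satisfies
\begin{equation}\label{eq:linearize}
D_\beta^{1/2}X=\frac{\eta}{\sqrt\tau}V\Theta^{1/2}G+\zeta,\qquad\Ex\|\zeta\|_2\le0.147.
\end{equation}

\smallskip
\textbf{Step 2: Absorbing the large singular values.}
The remainder $\zeta$ cannot be neglected in the directions $j\le n$, because $s_j$ may be much larger than $\epsilon$. We absorb these components into a new vector $\Xi\in\R^r$:
\[
\Xi_j=G_j+\frac{\sqrt\tau}{\eta}V_j^\top\zeta=\frac{\sqrt\tau}{\eta}V_j^\top D_\beta^{1/2}X\quad(j\le n),
\qquad \Xi_j=G_j\quad(j>n).
\]
The second equality uses $\theta_j=1$. We claim that $\Ent(\Xi)\ge\Ent(G)$.

Let $\bar V$ consist of the first $n$ columns of $V$, and let $\Lambda=\diag(\psi'(\Gamma_k)/\eta)_{k\le d}$. The Jacobian of $(\Xi_1,\dots,\Xi_n)$ with respect to $(G_1,\dots,G_n)$ is $\bar V^\top\Lambda\bar V$. It is positive definite everywhere, so this map is strictly monotone when the other coordinates of $G$ are fixed. Hence $G\mapsto\Xi$ is a smooth injection with Jacobian determinant $\det(\bar V^\top\Lambda\bar V)$.

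Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $\bar V^\top\Lambda\bar V$. Each $\bar Vv_j$ is a unit vector, so concavity of the logarithm gives
\[
\log\det(\bar V^\top\Lambda\bar V)=\sum_{j\le n}\log\sum_k(\bar Vv_j)_k^2\Lambda_{kk}
\ge\sum_k(\bar V\bar V^\top)_{kk}\log\Lambda_{kk}.
\]
The right side has mean zero by \eqref{eq:gauss}, and the left side is bounded above. The change-of-variables formula shows that $\Ent(\Xi)$ is finite and at least $\Ent(G)$.

Set $Y=S\Xi$ and $\Ent_0=\frac12\log(2\pi e)$. The vector $Y$ has finite second moments, and
\begin{equation}\label{eq:entlow}
\Ent(Y)\ge\sum_{j\le r}(\Ent_0+\log s_j).
\end{equation}

\smallskip
\textbf{Step 3: Relating $Y$ to $AX$.}
By \eqref{eq:balance}, the vectors $\hat u_i=(\tau\alpha_i)^{-1/2}\Theta^{1/2}U^\top e_i$ have unit length. Since $U^\top U=I_r$, they satisfy
\begin{equation}\label{eq:identity}
\sum_i\tau\alpha_i\hat u_i\hat u_i^\top+\sum_j(1-\theta_j)e_je_j^\top=I_r.
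\end{equation}
Multiplying \eqref{eq:linearize} by $D_\alpha^{1/2}B$ gives
\[
(AX)_i=\eta\alpha_i\hat u_i^\top Y+N_i,\qquad N=D_\alpha^{1/2}\sum_{j>n}s_jU_jV_j^\top\zeta.
\]
By \eqref{eq:cs}, $\|N\|_1\le\epsilon\|\zeta\|_2$. Therefore the numbers $\mu_i=\Ex|\hat u_i^\top Y-Q_i(X)/(\eta\alpha_i)|$ and their average $\mu=\sum_i\alpha_i\mu_i$ satisfy
\begin{equation}\label{eq:mu}
\eta\mu\le\Ex\|AX-Q(X)\|_1+0.147\epsilon.
\end{equation}

\smallskip
\textbf{Step 4: Comparing entropies.}
Let $J=Q(X)$. Apply (E3) with \eqref{eq:identity} to the conditional law of $Y$ given each value of $J$ that has positive probability. Averaging gives
\[
\Ent(Y\mid J)\le\tau\sum_i\alpha_i\Ent(\hat u_i^\top Y\mid J)+\sum_j(1-\theta_j)\Ent(Y_j\mid J).
\]
By (E2) and concavity of the logarithm, the first term is at most $\tau\log(2e\mu)$. If $\theta_j<1$, then $j>n$ and $Y_j=s_jG_j$, so $\Ent(Y_j\mid J)\le\Ent_0+\log s_j$. Using (E1), \eqref{eq:entlow}, and then \eqref{eq:rate}, we obtain
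\[
\tau\log(2e\mu)\ge\sum_j\theta_j(\Ent_0+\log s_j)-\log p\ge\tau(\Ent_0+\log\epsilon).
\]
Thus $\eta\mu\ge\eta\epsilon\sqrt{2\pi e}/(2e)=\epsilon/e$. By \eqref{eq:mu} and \eqref{eq:mono},
\[
\Ex\|AX-Q(X)\|_1\ge\Big(\frac1e-0.147\Big)\frac{E_p}{1.001}\ge0.22E_p.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}[Worst-case optimal branching]\label{thm:main}
For every partition $\cP$ of $\cX$ with at most $p$ parts, there is a network $g\in\cF(A)$ with $2m$ hidden neurons on which every sign-separated relaxation has error
\[
\Delta(g,\cP)\ge E_p(A)/10.
\]
Consequently, among all partitions with at most $p$ parts and all sign-separated relaxations, $\cP_p^*$ minimizes the worst-case error over $\cF(A)$ to within a factor of $30$ when used with the SDP, and to within a factor of $60$ when used with LP+.
\end{theorem}

\begin{proof}
Take $X$ from Lemma~\ref{lem:quant}. On each part $\cK$ of positive probability, let $Q$ equal $A\bar x_\cK$, where $\bar x_\cK=\Ex[X\mid X\in\cK]$. On the other parts, let $Q=0$. By the lemma, some part satisfies
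\[
\Ex\big[\|A(X-\bar x_\cK)\|_1\,\big|\,X\in\cK\big]\ge0.22E_p.
\]
Choose the network with
\begin{equation}\label{eq:hard}
g_+(x)=g_-(x)=\sum_{i=1}^m\relu\big(a_i^\top(x-\bar x_\cK)\big).
\end{equation}
Then $\phi^*=0$ and $g_-(\bar x_\cK)=0$. A centered random variable $T$ has $\Ex\relu(T)=\frac12\Ex|T|$. The conditional law of $X$ on $\cK$ therefore shows that $\hat\phi_{\rm DC}(\cK)\ge0.11E_p$. The last statement follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
By Lemmas~\ref{lem:count}, \ref{lem:size}, and~\ref{lem:quant}, the least radius at which $p$ balls in $\ell_1$ cover $A[-1,1]^d$ lies between $0.22E_p(A)$ and $6E_p(A)$. For $p=1$, this is Grothendieck's factorization theorem with a suboptimal constant.
\end{remark}

\subsection{Partitions That Depend on the Entire Network}\label{sec:adaptive}

In Theorem~\ref{thm:main}, the network is chosen after the partition. An adaptive verifier may instead inspect the biases and the solutions of earlier relaxations. To cover all such methods, we reverse the order and define
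\[
\delta_p(A)=\sup_{g\in\cF(A)}\ \inf_{|\cP|\le p}\Delta_{\rm DC}(g,\cP).
\]
No method that uses $p$ parts and a sign-separated relaxation has worst-case error below $\delta_p(A)$, whatever its running time.

\begin{theorem}[Comparison with adaptive branching]\label{thm:adaptive}
For all integers $N,p\ge1$,
\begin{equation}\label{eq:recursion}
E_{Np}(A)^2\le1600\,E_N(A)\,\delta_p(A).
\end{equation}
Consequently, if $p\ge2$ and $t=1+\lceil\log_2\log_2p\rceil$, then $E_{p^t}(A)\le3200\,\delta_p(A)$. The SDP and LP+ errors of $\cP^*_{p^t}$ are then at most a universal constant times $\delta_p(A)$.
\end{theorem}

\begin{proof}
Consider $\cP_N^*$, with its weights $\alpha$ and radius $R\le6E_N$. Fix a part $\cX^{(\nu)}$. Put $\rho_i=R\alpha_i$ and $t_i(x)=a_i^\top x-y_i^{(\nu)}$, and let $L$ exceed every $|t_i(x)|$ on $\cX$. We spread the kinks of group $i$ according to a Cauchy density:
\[
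F_\nu(x)=\sum_i\int_{-L}^L\relu(t_i(x)-b)\,\kappa_i(b)\,db,\qquad
\kappa_i(b)=\frac{\rho_i}{\pi(\rho_i^2+b^2)}.
\]
For $x\in\cX^{(\nu)}$, Lemma~\ref{lem:size} gives
\[
\sum_i\frac1{\kappa_i(t_i(x))}=\pi\sum_i\Big(\rho_i+\frac{t_i(x)^2}{\rho_i}\Big)\le2\pi R.
\]
By Cauchy--Schwarz, for all $v\in\R^d$,
\begin{equation}\label{eq:strong}
v^\top\nabla^2F_\nu(x)v=\sum_i\kappa_i(t_i(x))(a_i^\top v)^2\ge\frac{\|Av\|_1^2}{2\pi R}.
\end{equation}

Let $\omega>0$. Rounding the kink $b$ to a fine finite grid gives a network in $\cF(A)$ with $g_-=g_+$ and $|g_+-F_\nu|\le\omega$. It has $\phi^*=0$. By the definition of $\delta_p$, it admits a partition with at most $p$ parts and $\Delta_{\rm DC}\le\delta_p+\omega$. Intersect these parts with $\cX^{(\nu)}$. Doing so for every $\nu$ produces a partition of $\cX$ with at most $Np$ parts.

Take $X$ from Lemma~\ref{lem:quant} with $Np$ in place of $p$. Let $\cK\subseteq\cX^{(\nu)}$ be a new part of positive probability, with conditional mean $\bar x_\cK$. Since $\cX^{(\nu)}$ is convex, Taylor's theorem and \eqref{eq:strong} give
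\[
\frac{\Ex[\|A(X-\bar x_\cK)\|_1^2\mid X\in\cK]}{4\pi R}
\le\Ex[F_\nu(X)\mid X\in\cK]-F_\nu(\bar x_\cK)\le\delta_p+3\omega.
\]
Average over $\cK$, apply Jensen's inequality and Lemma~\ref{lem:quant}, and let $\omega\to0$. This yields $(0.22E_{Np})^2\le24\pi E_N\delta_p$, which implies \eqref{eq:recursion}.

Now put $\gamma=1600\delta_p$. Taking $N=1$ and using $E_p\ge E_1/p$ shows that $\gamma>0$ and $E_1/\gamma\le p^2$. Taking $N=1,p,\dots,p^{t-1}$ in turn gives
\[
E_{p^t}/\gamma\le(E_1/\gamma)^{2^{-t}}\le p^{2^{1-t}}\le2.\qedhere
\]
\end{proof}

With $N=p$, inequality \eqref{eq:recursion} also shows that our scheme is within a constant of every adaptive scheme at the \emph{same} budget whenever $E_p/E_{p^2}$ is bounded. Some loss is unavoidable in general. For $A=[1]$, we have $E_p=1/p$, whereas interpolating the convex function $g_+$ with adapted knots gives $\delta_p=O(p^{-2})$.

\subsection{A Guarantee for the Given Biases is NP-Hard}

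One might hope to take the worst case only over $g_-$, keeping the biases of $g_+$ fixed. With one part, the worst-case error of the DC bound would then be
\[
\operatorname{gap}(g_+)=\sup\{\Ex g_+(X)-g_+(\Ex X):X\in\cX\text{ almost surely}\}.
\]
No efficient certifier of any kind can approach this benchmark.

\begin{proposition}[Hardness for fixed biases]
Fix $\sigma\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every one-hidden-layer network, a number in $[\phi^*,\ \phi^*+d^{1-\sigma}\operatorname{gap}(g_+)]$.
\end{proposition}

\begin{proof}
Given a graph on $d$ vertices, consider
\[
g(x)=g_+(x)=\sum_{i=1}^d\relu\Big(x_i-\sum_{k\text{ adjacent to }i}x_k\Big)
\]
on the box $[0,1]^d$. By convexity, the maximum is attained at the indicator of a vertex set. There $g$ counts the isolated vertices of the induced subgraph, so $\phi^*$ is the independence number. Since $0\le g_+\le\phi^*$, we have $\operatorname{gap}(g_+)\le\phi^*$. The algorithm would approximate the independence number within a factor $1+d^{1-\sigma}$. However, approximating it within $d^{1-\sigma'}$ is NP-hard for every $\sigma'>0$ \cite{zuckerman}.
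\end{proof}

\subsection{Multi-Layer Networks}\label{sec:deep}

Consider a network $x^{[k]}=\relu(W^{[k-1]}x^{[k-1]}+b^{[k-1]})$, $k=1,\dots,K$, with input $x^{[0]}$ and objective $c^\top x^{[K]}$. Its SDP imposes \eqref{eq:sdp} at every neuron, possibly with slab constraints for valid interval bounds on the activations. Define the \emph{path sensitivities} of the first layer by
\[
\lambda^\top=|c|^\top|W^{[K-1]}|\cdots|W^{[1]}|,
\]
where absolute values are entrywise. Let $\cF_K(A)$ contain the $K$-layer networks whose first-layer neurons form $m$ groups, where group $i$ has weight vector $a_i$ and total sensitivity at most $1$. After rescaling neurons and deleting those of sensitivity zero, a given network lies in $\cF_K(D_\lambda W^{[0]})$.

\begin{corollary}[Multi-layer SDP branching]
For every $K\ge1$ and $g\in\cF_K(A)$, we have $\Delta_{\rm SDP}(g,\cP_p^*)\le6E_p(A)$. Every partition with at most $p$ parts has SDP error at least $E_p(A)/20$ on some $g\in\cF_K(A)$, even if all valid quadratic constraints on the input are imposed.
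\end{corollary}

\begin{proof}
Take a feasible point with input $X$. For each neuron, consider the $L_2$ distance between its random activation and its true activation at $\Ex X$. By Lemma~\ref{lem:neuron}, this distance is at most $\sd(a_i^\top X)$ in group $i$ of the first layer. By the same lemma and the triangle inequality, the vector of distances in layer $k+1$ is at most $|W^{[k]}|$ times that in layer $k$. The objective is therefore at most $g(\Ex X)+\sum_i\sd(a_i^\top X)\le\phi^*+R$.

For the lower bound, halve the costs of the network \eqref{eq:hard} and append $K-1$ layers with identity weights and zero biases. This network lies in $\cF_K(A)$. The feasible point in the proof of Proposition~\ref{prop:dc} extends to it by repeating $Z$ in every layer, and its value is halved.
\end{proof}

Here optimality is over a class in which the later layers vary. It is not a statement about one fixed choice of deep weights.

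\subsection{Comparison with Row-Based and Coordinate-Wise Branching}

The next result shows that general directions are needed, and that the LP needs to be strengthened. Part (a) covers repeated use of the SDP rule of \cite{anderson}, and part (b) covers repeated use of their LP rule.

\begin{proposition}[Unbounded losses]\label{prop:separate}
\leavevmode
\begin{enumerate}
\item[(a)] Let $A=(1,\dots,1)\in\R^{1\times d}$ and $p\le2^d$. Every partition into at most $p$ axis-aligned boxes has worst-case error at least $(p/4)E_p(A)$, for every sign-separated relaxation.
\item[(b)] Let $H$ be an $s\times s$ Hadamard matrix with $s\ge4$, let $A=I_k\otimes H$, and let $p\le(4/3)^k$. There is a network $g\in\cF(A)$ such that $\Delta_{\rm LP}(g,\cP)\ge(\sqrt s/8)E_p(A)$ for every partition $\cP$ with at most $p$ parts.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:separate}.
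\end{proof}

\section{Implementing the Branching Scheme}\label{sec:implement}

We use real arithmetic and count a singular value decomposition as a polynomial-time operation.

\begin{proposition}[Computing the weights]\label{prop:compute}
In logarithmic coordinates, the minimization of $\log E_p(A;\alpha,\beta)$ is a convex problem. Weights with $E_p(A;\alpha,\beta)\le1.05E_p(A)$ can be found in polynomial time.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:compute}.
\end{proof}

The complete procedure is as follows.
\begin{enumerate}
\item Form $A$ and compute $\alpha,\beta$ by Proposition~\ref{prop:compute}.
\item Compute \eqref{eq:svd}, and from it $\epsilon$, $n$, $h_1,\dots,h_n$, and $R$.
\item Enumerate $\cJ$ depth first, fixing $\nu_1,\dots,\nu_n$ in turn.
\item For each $\nu\in\cJ$, solve the SDP or LP+ on the closed slabs of \eqref{eq:parts}.
\item Return the largest value. The network is certified if it is nonpositive.
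\end{enumerate}
Any prefix of $\nu$ that obeys the inequality in \eqref{eq:index} extends by zeros to a member of $\cJ$. The enumeration thus takes polynomial time per index. It can be realized by at most $p-1$ two-part hyperplane splits, along at most $\log_4p$ directions. The first three steps do not depend on the nominal input.

\section{Conclusions}\label{sec:conclusions}

For every weight matrix and every number of parts, one convex program determines the best worst-case relaxation error up to a universal constant. Its solution also yields a partition that attains this error, using either the SDP or the LP with one cut. We have not optimized the constants or evaluated the scheme experimentally. Three questions remain: whether an efficient adaptive scheme can match $\delta_p(A)$ with the same number of parts, what can be gained from cuts that couple neurons of opposite signs, and how to branch optimally for fixed deep weights.

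\appendix

\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

For each integer $\ell\ge1$, consider the smooth function
\[
F_\ell(\alpha,\beta)=\frac1{2\ell}\log\det(I+M^\ell)=\frac1{2\ell}\sum_{j\le r}\log\big(1+(s_j/\epsilon)^{2\ell}\big),
\qquad M=\frac{B^\top B}{\epsilon^2}.
\]
We have $\log(s_1/\epsilon)\le F_\ell\le F_1$ and $s_1\ge|A_{ik}|/\sqrt{\alpha_i\beta_k}$. Since $A$ has no zero row or column, each $F_\ell$ attains its minimum over positive probability vectors. Moreover, all these minimizers lie in one compact set of positive probability vectors.

From $\beta_k\,\partial M/\partial\beta_k=-\frac12(e_ke_k^\top M+Me_ke_k^\top)$, we obtain
\[
\beta_k\frac{\partial F_\ell}{\partial\beta_k}=-\frac12\big(M^\ell(I+M^\ell)^{-1}\big)_{kk}=-\frac12\sum_j\theta_jV_{kj}^2,
\qquad\theta_j=\frac{s_j^{2\ell}}{s_j^{2\ell}+\epsilon^{2\ell}}.
\]
At a minimizer, $\partial F_\ell/\partial\beta_k$ does not depend on $k$. Hence $\sum_j\theta_jV_{kj}^2$ is proportional to $\beta_k$, and summing over $k$ shows that the factor is $\sum_j\theta_j$. The same argument with $BB^\top$ applies to $\alpha$. Thus \eqref{eq:balance} holds at each minimizer.

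Let $\ell\to\infty$ along a subsequence on which $\alpha,\beta,U,S,V$, and $\theta$ converge. The relations \eqref{eq:svd} and \eqref{eq:balance} pass to the limit, and the limiting $B$ still has rank $r$. In the limit, $\theta_j=1$ if $s_j>\epsilon$, and $\theta_j=0$ if $s_j<\epsilon$. Since $E_q(A;\alpha,\beta)\ge\epsilon$, some $n$ satisfies $s_1\cdots s_n\ge q\epsilon^n$. Therefore
\[
\sum_j\theta_j\log(s_j/\epsilon)=\sum_j\max\{0,\log(s_j/\epsilon)\}\ge\log q>0.
\]
This proves \eqref{eq:rate} and shows that $\tau>0$.\qed

\section{Proof of Proposition~\ref{prop:separate}}\label{app:separate}

(a) Uniform weights give $E_p\le d/p$. By volume, some box has half-widths $\rho_k$ with $\prod_k\rho_k\ge1/p$. By the AM--GM inequality, $\sum_k\rho_k\ge dp^{-1/d}\ge d/2$. Let $\bar x$ be its center, and take $g_+=g_-=\relu(A(x-\bar x))$. Let $X$ be uniform on the two points $\bar x\pm t\rho$, and let $t\uparrow1$. This gives $\Delta_{\rm DC}\ge\frac12\sum_k\rho_k\ge d/4\ge(p/4)E_p$.

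(b) Here $m=d=ks$, and uniform weights give $E_p\le d\sqrt s$. Take $g_+=g_-=\sum_i\relu(a_i^\top x)$, so that $\phi^*=0$. Consider the $(2s)^k$ points of $\cX$ each of whose $k$ blocks is plus or minus a row of $H$. Some part contains a set $\Omega$ of at least $(3s/2)^k$ of them.

Let $\Omega_j$ be the projection of $\Omega$ onto block $j$. Since $\prod_j|\Omega_j|\ge|\Omega|$, the AM--GM inequality gives $\sum_j|\Omega_j|\ge3d/2$. At least $|\Omega_j|-s$ rows of $H$ occur in $\Omega_j$ with both signs. Hence at least $d/2$ neurons of positive cost have $l_i\le-s$ and $u_i\ge s$ on this part.

Fix $x\in\Omega$. By orthogonality, only $k\le d/4$ entries of $Ax$ are nonzero. So at least $d/4$ of these neurons have preactivation zero, and \eqref{eq:lp} allows each of them the value $s/2$. Give all other neurons their true activations. The objective is then at least $ds/8\ge(\sqrt s/8)E_p$.\qed

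\section{Proof of Proposition~\ref{prop:compute}}\label{app:compute}

Write $\alpha_i\propto e^{2\sigma_i}$ and $\beta_k\propto e^{2\sigma'_k}$. Let $C_n(\cdot)$ denote the matrix of $n\times n$ minors. Its spectral norm is the product of the $n$ largest singular values. Then $\log E_p(A;\alpha,\beta)$ equals
\[
\max_{n\le r}\frac{\log\|C_n(e^{-D_\sigma}Ae^{-D_{\sigma'}})\|_2-\log p}{n}
+\frac12\log\sum_ie^{2\sigma_i}+\frac12\log\sum_ke^{2\sigma'_k}.
\]
The last two terms are convex. The matrix inside the norm is $C_n(A)$ multiplied on both sides by positive diagonal matrices whose logarithms are linear in $(\sigma,\sigma')$. For any matrix $N$ and positive diagonal matrices $P,Q$, the number $\|N\|_2^2$ is an eigenvalue of $QN^\top NQ^{-1}=(PNQ)^\top(P^{-1}NQ^{-1})$. Hence
\[
\|N\|_2^2\le\|PNQ\|_2\,\|P^{-1}NQ^{-1}\|_2.
\]
Each logarithm of a norm is thus midpoint convex and continuous, so the whole expression is convex. It is also $2$-Lipschitz in each of $\sigma$ and $\sigma'$ for the $\ell_\infty$ norm.

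Replacing $\alpha_i$ by $0.99\alpha_i+0.01/m$ and $\beta_k$ by $0.99\beta_k+0.01/d$ increases each singular value by at most the factor $1/0.99$. At this cost, we may restrict to $\sigma\in[-\log(100m),0]^m$ and $\sigma'\in[-\log(100d),0]^d$. The ellipsoid method minimizes a Lipschitz convex function over such a box to additive accuracy $0.01$ with polynomially many evaluations \cite{gls}. Each evaluation requires one singular value decomposition, and $e^{0.01}/0.99<1.05$.\qed

\begin{thebibliography}{99}\small
\bibitem{anderson} B.~G. Anderson, Z.~Ma, J.~Li, and S.~Sojoudi. Towards optimal branching of linear and semidefinite relaxations for neural network robustness certification. \emph{JMLR} 26, 2025. arXiv:2101.09306.
\bibitem{arora} S.~Arora, B.~Barak, and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM} 62, 2015.
\bibitem{ball} K.~Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1376, 1989.
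\bibitem{barthe} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134, 1998.
\bibitem{bertsimas} D.~Bertsimas, R.~Cory-Wright, S.~Lo, and J.~Pauphilet. Disjunctive branch-and-bound for certifiably optimal low-rank matrix completion. arXiv:2305.12292, 2023.
\bibitem{bunel} R.~Bunel, J.~Lu, I.~Turkaslan, P.~H.~S. Torr, P.~Kohli, and M.~P. Kumar. Branch and bound for piecewise linear neural network verification. \emph{JMLR} 21, 2020.
\bibitem{carlen} E.~A. Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 2009.
\bibitem{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{davis} L.~Davis, D.~Zhou, H.~Zhang, G.~Katz, C.~Barrett, and H.~Wu. Lookahead branching for neural network verification. arXiv:2607.17290, 2026.
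\bibitem{depalma} A.~De Palma et al. Improved branch and bound for neural network verification via Lagrangian decomposition. arXiv:2104.06718, 2021.
\bibitem{ehlers} R.~Ehlers. Formal verification of piece-wise linear feed-forward neural networks. \emph{ATVA}, 2017.
\bibitem{gordon} Y.~Gordon, H.~K\"onig, and C.~Sch\"utt. Geometric and probabilistic estimates for entropy and approximation numbers of operators. \emph{J. Approx. Theory} 49, 1987.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{horst} R.~Horst and N.~V. Thoai. DC programming: overview. \emph{J. Optim. Theory Appl.} 103, 1999.
\bibitem{katz} G.~Katz, C.~Barrett, D.~Dill, K.~Julian, and M.~Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. \emph{CAV}, 2017.
\bibitem{lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 1978.
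\bibitem{li} J.~Li, F.~Song, and G.~Li. Counterexample guided branching via directional relaxation analysis in complete neural network verification. arXiv:2603.14823, 2026.
\bibitem{ma} Z.~Ma and S.~Sojoudi. A sequential framework towards an exact SDP verification of neural networks. arXiv:2010.08603.
\bibitem{nohra} C.~J. Nohra, A.~U. Raghunathan, and N.~V. Sahinidis. Spectral relaxations and branching strategies for global optimization of mixed-integer quadratic programs. arXiv:2010.04822, 2020.
\bibitem{pajor} A.~Pajor and N.~Tomczak-Jaegermann. Volume ratio and other $s$-numbers of operators related to local properties of Banach spaces. \emph{J. Funct. Anal.} 87, 1989.
\bibitem{pisier} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.
\bibitem{raghunathan} A.~Raghunathan, J.~Steinhardt, and P.~Liang. Semidefinite relaxations for certifying robustness to adversarial examples. \emph{NeurIPS}, 2018.
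\bibitem{rietz} R.~E. Rietz. A proof of the Grothendieck inequality. \emph{Israel J. Math.} 19, 1974.
\bibitem{saxena} A.~Saxena, P.~Bonami, and J.~Lee. Convex relaxations of non-convex mixed integer quadratically constrained programs: extended formulations. \emph{Math. Program.} 124, 2010.
\bibitem{singh} G.~Singh, R.~Ganvir, M.~P\"uschel, and M.~Vechev. Beyond the single neuron convex barrier for neural network certification. \emph{NeurIPS}, 2019.
\bibitem{tjandra} C.~Tjandraatmadja et al. The convex relaxation barrier, revisited: tightened single-neuron relaxations for neural network verification. \emph{NeurIPS}, 2020.
\bibitem{vavasis} S.~A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.} 57, 1992.
\bibitem{wong} E.~Wong and J.~Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. \emph{ICML}, 2018.
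\bibitem{zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory Comput.} 3, 2007.
\end{thebibliography}

\end{document}
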